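\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\W{\mathbb{W}}
\newcommand\EE{\mathcal{E}}
\newcommand\DD{\mathcal{D}}
\newcommand\eps{\varepsilon}
\newcommand\dd{\,\mathrm{d}}
\newcommand\weakly{\rightharpoonup}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Newton Differentiability for Solution Maps of\\
Unilateral and Bilateral Parabolic Obstacle Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
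\maketitle

\begin{abstract}
We determine the spaces $L^r(0,T;W_0^{1,q}(\Omega))$, $1\le q\le2$, in which the solution map of the parabolic obstacle problem with square integrable loads is Newton differentiable. For one obstacle as well as for two, this is the case if and only if $r<2$ and, in addition, $q<2$ or the space dimension is at most two. In these cases, a Newton derivative is obtained by solving the heat equation on the inactive set. In all other cases, no Newton derivative exists and directional differentiability fails too. On Lipschitz domains, we further show that the map is semismooth in the energy space $L^2(0,T;H_0^1(\Omega))$ precisely at those loads whose directional derivatives satisfy the energy identity, and that these loads form a residual set. The analysis starts from the fact that the bilateral solution map is a difference of two pointwise convex maps.
\end{abstract}

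\section{Introduction and summary of results}\label{sec:1}

Let $\Omega\subset\R^d$ be nonempty, open, and bounded, let $T>0$, and set $Q:=(0,T)\times\Omega$. We study the map $S\colon u\mapsto y$ that sends a load $u\in L^2(Q)$ to the solution of the parabolic obstacle problem
\begin{equation}\label{eq:P}\tag{P}
\partial_ty-\Delta y=u+\lambda,\qquad \psi\le y\le\phi,\qquad
\lambda\le0\text{ on }\{y>\psi\},\qquad \lambda\ge0\text{ on }\{y<\phi\}
\end{equation}
with homogeneous Dirichlet conditions and a fixed initial value $y_0$. The conditions on the data are listed in Assumption~\ref{ass}. They include the unilateral case $\phi\equiv\infty$. The natural candidate for a generalized derivative of $S$ is the solution operator of the heat equation with the value zero prescribed on the contact set. We denote it by $DS(u)$; see Definition~\ref{def:DS}. Our main result reads as follows.

\begin{theorem}\label{th:main}
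Let Assumption~\ref{ass} hold, let $1\le q\le2$ and $1\le r\le\infty$, and consider $S$ as a map from $L^2(Q)$ to $L^r(0,T;W_0^{1,q}(\Omega))$. Then the following are equivalent:
\begin{enumerate}
\item $S$ is Newton differentiable with Newton derivative $DS$.
\item $S$ is Newton differentiable with some Newton derivative.
\item $S$ is directionally differentiable.
\item It holds $r<2$, and it holds $q<2$ or $d\le2$.
\end{enumerate}
\end{theorem}

Two further results complete the picture. In every dimension and for every fixed $t\in[0,T]$, the map $u\mapsto S(u)(t)\in L^2(\Omega)$ is Newton differentiable (Theorem~\ref{th:lebesgue}). In the energy space $L^2(0,T;H_0^1(\Omega))$, where Theorem~\ref{th:main} rules out a global result, we characterize the loads at which $S$ is semismooth and show that they are generic (Theorem~\ref{th:generic}).

We next describe the background. Newton differentiability is the property behind the superlinear convergence of generalized Newton methods in function space \cite{CNQ,HIK,Ulbrich}. For solution maps of variational inequalities, it was proved by Brokate \cite{Brokate} for the scalar stop operator and by Christof and Wachsmuth \cite{CW1} for pointwise convex maps with values in Lebesgue spaces. The work closest to ours is \cite{CW2}. There, Christof and Wachsmuth establish Newton differentiability in $H_0^1(\Omega)$ for elliptic obstacle problems in every dimension. They obtain the strong convergence of gradients from an energy identity for the directional derivative. Since the bilateral solution map is not pointwise convex, they treat it by splitting it into two unilateral problems and using an implicit function argument.

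For parabolic problems, Christof \cite{Christof} proved that the unilateral solution map is directionally differentiable with values in Lebesgue spaces, with weak convergence of the gradients, and observed that the derivatives may jump in time. That map is pointwise convex and thus lies within the reach of \cite{CW1}. Directional differentiability of the bilateral map was obtained recently by Blomeyer and Christof \cite{BC}. We know of no earlier Newton differentiability result for the bilateral parabolic problem. The dimension threshold in Theorem~\ref{th:main} and the results in the energy space appear to be new even for a single obstacle.

The proofs have two main ingredients. The first is a hidden convexity. Let $U(u)$ be the heat potential of the modulus $|\lambda|$ of the multiplier. We show that $U+S$ and $U-S$ are pointwise convex and that
\begin{equation}\label{eq:key}
|S(u+h)-S(u)-Gh|\le U(u+2h)-2U(u+h)+U(u)\qquad\forall G\in DS(u+h).
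\end{equation}
The convexity rests on a minimality property that is an analytic form of Bismut's representation of the value of a Dynkin game as the difference of two minimal supermartingales \cite{Bismut}. In the language of Vesel\'y and Zaj\'{\i}\v{c}ek \cite{VZ}, it makes $S$ a delta-convex mapping into $L^1(Q)$.

The second ingredient is an analysis of the energy identity used in \cite{CW2}. In the parabolic case this identity fails, because the directional derivative loses energy when it jumps. At nearby loads, the lost energy can reappear in the gradient. We prove by means of Nash's inequality \cite{Nash} that, for $d\le2$, the loss is concentrated on a null set of times. For $d\ge3$, we construct a load for which it is spread over a time interval. This construction is modeled on Whitney's example of a function whose critical values fill an interval \cite{Whitney}. We also use the truncation method of Boccardo and Murat \cite{BM} and energy estimates for heat potentials of the kind found in Pierre's work \cite{Pierre}. That jumps obstruct gradient convergence at the exponent two is familiar from Peng's monotonic limit theorem \cite{Peng}.

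The paper is organized as follows. Sections~\ref{sec:2} and~\ref{sec:3} contain notation and preliminaries. Section~\ref{sec:4} proves \eqref{eq:key} and the results in Lebesgue spaces. The positive part of Theorem~\ref{th:main} is proved in section~\ref{sec:5} and the negative part in section~\ref{sec:6}. Section~\ref{sec:7} treats the energy space, and section~\ref{sec:8} gives an application to a semismooth Newton method.

\section{Notation and basic concepts}\label{sec:2}

Let $X$ and $Y$ be normed spaces, let $F\colon X\to Y$, and let $DF(x)\subset\mathcal L(X,Y)$ be nonempty for all $x$. We call $F$ \emph{Newton differentiable at $x$} if
\[
\sup_{G\in DF(x+h)}\|F(x+h)-F(x)-Gh\|_Y=o(\|h\|_X)\qquad\text{as }h\to0 .
\]
If this holds at every $x$, then $F$ is \emph{Newton differentiable} and $DF$ is a \emph{Newton derivative}. We call $F$ \emph{semismooth at $x$} if it is both Newton differentiable and directionally differentiable at $x$. Directional derivatives are limits in the norm of $Y$.

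We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $L^2(\Omega)$. We set $V:=H_0^1(\Omega)$, $z^\pm:=\max(\pm z,0)$, and $\Pi_\eta z:=\max(-\eta,\min(z,\eta))$. Further, $L:=\partial_t-\Delta$, and $e^{s\Delta}$ is the Dirichlet heat semigroup. For $I=(a,b)$, let
\[
\W(I):=\{z\in L^2(I;V)\cap H^1(I;V^\star)\mid Lz\in L^2(I\times\Omega)\}\subset C([a,b];L^2(\Omega))
\]
and
\[
\EE_I(z,w):=\tfrac12(z(b),w(b))+\int_a^b(\nabla z,\nabla w)\dd t,\qquad \EE_I(z):=\EE_I(z,z).
\]
We omit $I$ when $I=(0,T)$. Integration by parts gives
\begin{equation}\label{eq:parts}
\int_{I\times\Omega}(w\,Lz+z\,Lw)=2\EE_I(z,w)-(z(a),w(a))\qquad\forall z,w\in\W(I).
\end{equation}
Let $\W_0:=\{z\in\W\mid z(0)=0\}$, and let $L^{-1}\colon L^2(Q)\to\W_0$ be the solution map of the heat equation. Besides the weak maximum principle, we use the following standard facts; cf.\ \cite{Lieberman}.
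\begin{enumerate}[label=(H\arabic*)]
\item The map $L^{-1}$ preserves order and is bounded from $L^2(Q)$ to $H^1(Q)\cap C([0,T];V)$. It holds $L^{-1}1\le t$ and $\|(L^{-1}g)(t)\|_{L^1(\Omega)}\le\|g\|_{L^1(Q)}$.
\item If $z$ and $Lz$ are locally square integrable, then so are $\partial_tz$, $\nabla z$, and $\nabla^2z$, and these derivatives vanish a.e.\ on $\{z=0\}$. Local $L^\infty$-bounds for $z$ and $Lz$ imply local H\"older bounds for $z$ and $\nabla z$.
\item (Kato's inequality) Every $z\in\W_0$ satisfies $L|z|\le\sgn(z)Lz$ in $L^2(0,T;V^\star)$. By (H2), it follows that $z^+\le L^{-1}(\theta Lz)$ whenever $1_{\{z>0\}}\le\theta\le1_{\{z\ge0\}}$.
\end{enumerate}
The letter $C$ denotes constants that may change from line to line.

\section{Preliminaries on the parabolic obstacle problem}\label{sec:3}

\begin{assumption}[standing assumptions]\label{ass}~
\begin{itemize}
\item $\Omega\subset\R^d$, $d\in\N$, is nonempty, open, and bounded, and $T>0$;
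\item $\psi\in H^1(Q)$, $L\psi\in L^2(Q)$, and $\psi^+\in L^2(0,T;V)$;
\item either $\phi\equiv\infty$, or $\phi\in H^1(Q)$, $L\phi\in L^2(Q)$, and $\phi^-\in L^2(0,T;V)$;
\item $\psi+c\le\phi$ for a constant $c>0$, and $y_0\in V$ satisfies $\psi(0)\le y_0\le\phi(0)$.
\end{itemize}
\end{assumption}

We call a function $y\in\W$ \emph{feasible} if $y(0)=y_0$ and $\psi\le y\le\phi$. The next result is classical; cf.\ \cite{Brezis}.

\begin{proposition}[solvability]
For every $u\in L^2(Q)$, there is a unique feasible function $y=:S(u)$ such that $\lambda=\Lambda(u):=Ly-u\in L^2(Q)$ satisfies \eqref{eq:P}.
\end{proposition}

\begin{proof}
Let $y_k$ solve $Ly_k=u+k(\psi-y_k)^+-k(y_k-\phi)^+$, $y_k(0)=y_0$. Testing the equation for $\psi-y_k$ with $(\psi-y_k)^+$ yields $k\|(\psi-y_k)^+\|_{L^2(Q)}\le\|L\psi-u\|_{L^2(Q)}$. The other penalty term is bounded in the same way. Along a subsequence, the penalty terms converge weakly in $L^2(Q)$ and, by (H1), $y_k$ converges strongly. The limit solves \eqref{eq:P}. The sign conditions in \eqref{eq:P} imply
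\begin{equation}\label{eq:sign}
\Lambda(u)\,(\tilde y-S(u))\ge0\quad\text{a.e.\ in $Q$ for all feasible }\tilde y.
\end{equation}
Together with \eqref{eq:parts}, this gives uniqueness.
\end{proof}

We call a pair $(z,\mu)\in\W_0\times L^2(Q)$ \emph{dissipative for} $h\in L^2(Q)$ if $Lz=h+\mu$ and $\mu z\le0$ a.e. By \eqref{eq:sign}, the pair $(S(u+h)-S(u),\Lambda(u+h)-\Lambda(u))$ has this property.

\begin{lemma}[estimates for dissipative pairs]\label{lem:diss}
If $(z,\mu)$ is dissipative for $h$, then
\begin{gather}
L|z|\le|h|-|\mu|,\qquad |z|+L^{-1}|\mu|\le L^{-1}|h|,\qquad
\|\mu\|_{L^1(Q)}\le\|h\|_{L^1(Q)},\label{eq:L1}\\
\EE_{(a,b)}(z)\le\tfrac12\|z(a)\|^2+\int_a^b(h,z)\dd t\qquad(0\le a<b\le T),\label{eq:energy}\\
\EE(z)+\int_Q|\mu z|+\EE(L^{-1}|\mu|)\le C\|h\|_{L^2(Q)}^2 .\label{eq:bounds}
\end{gather}
\end{lemma}

\begin{proof}
By (H2), we have $\mu=-h$ a.e.\ on $\{z=0\}$. Hence $\sgn(z)Lz\le|h|-|\mu|$ a.e.\ in $Q$, and (H3) gives the first two estimates in \eqref{eq:L1}. Testing with $\Pi_\eta z/\eta$ and letting $\eta\to0$ shows $\int_Q\sgn(z)Lz\ge0$, which gives the third. Testing with $z$ yields \eqref{eq:energy} and the bound for the first two terms in \eqref{eq:bounds}. Finally, set $F:=L^{-1}|\mu|$ and $g:=L^{-1}|h|$. From $0\le F\le g$ and \eqref{eq:parts}, we get
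\[
\EE(F)=\int_QF|\mu|\le\int_Q(g|\mu|+F|h|)=2\EE(F,g).
\]
Thus $\EE(F)\le4\EE(g)\le C\|h\|_{L^2(Q)}^2$.
\end{proof}

For a measurable set $E\subset Q$ and $k\in\N$, let $G_{E,k}h\in\W_0$ be the solution of $Lz+k1_Ez=h$. The pair $(z,-k1_Ez)$ is dissipative for $h$. If $h\ge0$, then $G_{E,k}h$ is nonnegative and nonincreasing in $k$. By linearity, the limit
\[
(G_Eh)(t):=\lim_{k\to\infty}(G_{E,k}h)(t)
\]
therefore exists in $L^2(\Omega)$ for every $h\in L^2(Q)$ and \emph{every} $t\in[0,T]$. The convergence is also strong in $L^2(Q)$ and weak in $L^2(0,T;V)$. Consequently, $z=G_Eh$ satisfies \eqref{eq:energy} and
\begin{equation}\label{eq:GE}
|z(t)|\le(L^{-1}|h|)(t)\quad\forall t\in[0,T],\qquad \EE(z)\le C\|h\|_{L^2(Q)}^2 .
\end{equation}
The function $G_Eh$ vanishes a.e.\ on $E$ and solves $Lz=h$ in the interior of $Q\setminus E$.

\begin{definition}[Newton derivative]\label{def:DS}
For $u\in L^2(Q)$, we set
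\[
DS(u):=\bigl\{G_E\bigm| \{\Lambda(u)\ne0\}\subset E\subset\{S(u)=\psi\}\cup\{S(u)=\phi\}\bigr\},
\]
where $E$ is measurable and the inclusions are understood up to null sets.
\end{definition}

\section{Hidden convexity and Newton differentiability in Lebesgue spaces}\label{sec:4}

We introduce the potentials of the two parts of the multiplier,
\[
U_\pm(u):=L^{-1}\bigl(\Lambda(u)^\pm\bigr)\ge0,\qquad U(u):=U_+(u)+U_-(u)=L^{-1}|\Lambda(u)|.
\]
They represent the solution map in the form
\begin{equation}\label{eq:DC}
S(u)=e^{t\Delta}y_0+L^{-1}u+U_+(u)-U_-(u).
\end{equation}

\begin{lemma}[minimality]\label{lem:min}
Let $\tilde y$ be feasible with $L\tilde y=u+\alpha-\beta$, where $\alpha,\beta\in L^2(Q)$ are nonnegative. Then $U_+(u)\le L^{-1}\alpha$ and $U_-(u)\le L^{-1}\beta$.
\end{lemma}

\begin{proof}
Set $\lambda:=\Lambda(u)$, $v:=U_+(u)-L^{-1}\alpha$, and $w:=U_-(u)-L^{-1}\beta$. The function $z:=v-w=S(u)-\tilde y$ is nonpositive on $\{\lambda>0\}$ and nonnegative on $\{\lambda<0\}$. Hence the indicator function $\theta$ of $\{z>0\}\cup\{\lambda<0\}$ is admissible in (H3), and $\theta\lambda^+=(1-\theta)\lambda^-=0$. It follows that
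\[
\max(v,w)=w+z^+\le L^{-1}\bigl(\theta Lv+(1-\theta)Lw\bigr)
\le L^{-1}\bigl(\theta\lambda^++(1-\theta)\lambda^-\bigr)=0.\qedhere
\]
\end{proof}

\begin{theorem}[hidden convexity]\label{th:convex}
The maps $U_+$ and $U_-$ are pointwise convex. For all $u,h\in L^2(Q)$ and $G\in DS(u+h)$, the estimate \eqref{eq:key} holds a.e.\ in $\Omega$ at every time $t\in[0,T]$.
\end{theorem}

\begin{proof}
To obtain the convexity, apply Lemma~\ref{lem:min} to a convex combination of two solutions. The load and the functions $\alpha$ and $\beta$ are the corresponding combinations of the two loads and of the positive and negative parts of the two multipliers.

Now let $G=G_E$. Write $y_j:=S(u+jh)$ and $\lambda_j:=\Lambda(u+jh)$ for $j=0,1,2$, and let $N\in\W_0$ be the right-hand side of \eqref{eq:key}. The second differences of $U_+$ and $U_-$ are nonnegative, so \eqref{eq:DC} gives $|y_2-2y_1+y_0|\le N$. On $E$, the function $y_1$ coincides with an obstacle, so $y_0-y_1$ and $y_2-y_1$ have the same sign there. Thus
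\[
1_E|y_1-y_0|\le1_EN,\qquad
|\lambda_1-\lambda_0|\le|\lambda_0|+|\lambda_1|+|\lambda_2|=LN+3|\lambda_1|.
\]
The operator $G_{E,k}$ preserves order, and $z=G_{E,k}(Lz+k1_Ez)$ for all $z\in\W_0$. Therefore,
\[
|y_1-y_0-G_{E,k}h|=\bigl|G_{E,k}\bigl(\lambda_1-\lambda_0+k1_E(y_1-y_0)\bigr)\bigr|
\le N+3G_{E,k}|\lambda_1| .
\]
Since $\lambda_1$ vanishes outside $E$, testing the equation for $z=G_{E,k}|\lambda_1|$ with $z$ yields $\|z(t)\|^2\le\|\lambda_1\|_{L^2(Q)}^2/(2k)$ for all $t$. Letting $k\to\infty$ proves \eqref{eq:key}.
\end{proof}

Convexity controls the right-hand side of \eqref{eq:key} along each ray. We also need uniformity with respect to the direction. The compact embedding that provides it in the elliptic case is not available, as $L^2(Q)$ does not embed compactly into $L^2(0,T;V^\star)$. The next lemma takes its place.

\begin{lemma}[weakly vanishing perturbations]\label{lem:weak}
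Let $\{v_n\}$ be bounded in $L^2(Q)$, let $g_n\weakly0$ in $L^2(Q)$, and let $0<\eps_n\to0$. Then, for every $t\in[0,T]$,
\[
\eps_n^{-1}\|U_\pm(v_n+\eps_ng_n)(t)-U_\pm(v_n)(t)\|_{L^1(\Omega)}\to0 .
\]
\end{lemma}

\begin{proof}
We pass to a subsequence along which the expression tends to its upper limit. For $R\ge\eps_n$, the convexity and the nonnegativity of $U_\pm$ imply
\begin{equation}\label{eq:slope}
\eps_n^{-1}|U_\pm(v_n+\eps_ng_n)-U_\pm(v_n)|\le R^{-1}\bigl(U(v_n+Rg_n)+U(v_n-Rg_n)\bigr).
\end{equation}
Let $\eta>0$ and choose $m$ with $\|g_n-\Pi_mg_n\|_{L^1(Q)}\le\eta$ for all $n$. Along a further subsequence, $\Pi_mg_n\weakly g$ with $|g|\le m$ and $\|g\|_{L^1(Q)}\le\eta$. The functions $\hat g_n:=\Pi_mg_n-g$ are uniformly bounded and converge weakly to zero. Choose $\zeta\in C_c^\infty(Q)$ with $0\le\zeta\le1$ and $\|g_n-\zeta\hat g_n\|_{L^1(Q)}\le3\eta$ for all $n$. By (H2), the functions $w_n:=L^{-1}\hat g_n$ and their spatial gradients tend to zero uniformly on the support of $\zeta$. For fixed $R$ and large $n$, the function
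\[
\tilde y_n:=\bar y+R\zeta w_n,\qquad \bar y:=(1-\zeta)S(0)+\zeta(\psi+c/2),
\]
is thus feasible, and $L\tilde y_n-L\bar y-R\zeta\hat g_n\to0$ in $L^1(Q)$. Lemma~\ref{lem:min} and (H1) now give
\[
\|U(v_n+Rg_n)(t)\|_{L^1(\Omega)}\le\|L\tilde y_n-v_n-Rg_n\|_{L^1(Q)}\le C_\eta+3R\eta+o(1),
\]
where $C_\eta$ does not depend on $R$ or $n$. The same bound holds for $U(v_n-Rg_n)$. By \eqref{eq:slope}, the upper limit in question is at most $2C_\eta/R+6\eta$. It remains to let first $R\to\infty$ and then $\eta\to0$.
\end{proof}

Difference quotients and Newton derivatives can be treated together. Let $0<\eps_n\to0$, $h_n\weakly h$ in $L^2(Q)$, and $G_n\in DS(u+\eps_nh_n)$. We call each of the two sequences
\begin{equation}\label{eq:test}
z_n=\frac{S(u+\eps_nh_n)-S(u)}{\eps_n}\qquad\text{and}\qquad z_n=G_nh_n
\end{equation}
a \emph{test sequence for} $(u,h)$. Bounded sequences in $L^2(Q)$ have weakly convergent subsequences. Hence $S$ is semismooth at $u$ as a map into a space $Y$ as soon as, for every $h$, all test sequences for $(u,h)$ converge in $Y$ to a common limit. From now on, semismoothness of $S$ always refers to the derivative $DS$.

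\begin{theorem}[Lebesgue spaces]\label{th:lebesgue}
For all $u,h\in L^2(Q)$, there is a function $\delta=S'(u;h)\colon[0,T]\to L^2(\Omega)$ such that every test sequence for $(u,h)$ satisfies
\begin{equation}\label{eq:conv}
z_n(t)\to\delta(t)\text{ in }L^2(\Omega)\quad\forall t\in[0,T],\qquad z_n\weakly\delta\text{ in }L^2(0,T;V).
\end{equation}
The maps $S\colon L^2(Q)\to L^s(0,T;L^2(\Omega))$, $1\le s<\infty$, and $S(\cdot)(t)\colon L^2(Q)\to L^2(\Omega)$, $t\in[0,T]$, are semismooth everywhere.
\end{theorem}

\begin{proof}
Fix $t$. By convexity, the quotients $\eps^{-1}(U_\pm(u+\eps h)-U_\pm(u))(t)$ decrease as $\eps\downarrow0$ and are bounded below by $(U_\pm(u)-U_\pm(u-h))(t)$. They therefore have limits $U'_\pm(t)$ in $L^2(\Omega)$. By Lemma~\ref{lem:weak},
\[
\eps_n^{-1}\bigl(U_\pm(u+j\eps_nh_n)-U_\pm(u)\bigr)(t)\to jU_\pm'(t)\quad\text{in }L^1(\Omega),\qquad j=1,2.
\]
Moreover, $(L^{-1}h_n)(t)\to(L^{-1}h)(t)$ in $L^2(\Omega)$ by (H1). In view of \eqref{eq:DC}, the first sequence in \eqref{eq:test}, evaluated at $t$, converges in $L^1(\Omega)$ to $\delta(t):=(L^{-1}h)(t)+U_+'(t)-U_-'(t)$. By \eqref{eq:key}, so does the second. Both are dominated by $(L^{-1}|h_n|)(t)$. This function is bounded in $V$, and thus in some $L^p(\Omega)$ with $p>2$, uniformly in $n$ and $t$. We obtain convergence in $L^2(\Omega)$ and, by dominated convergence, in $L^s(0,T;L^2(\Omega))$. The weak convergence follows from \eqref{eq:bounds} and \eqref{eq:GE}.
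\end{proof}

\section{Newton differentiability of the gradient}\label{sec:5}

In this section, $u,h\in L^2(Q)$ are fixed and $\delta:=S'(u;h)$. Below the exponent two, the truncation method of \cite{BM} suffices.

\begin{proposition}\label{prop:sub}
Every test sequence for $(u,h)$ converges to $\delta$ in $L^r(0,T;W_0^{1,q}(\Omega))$ for all $1\le q,r<2$.
\end{proposition}

\begin{proof}
For $w\in\W_0$, testing with $\Pi_\eta w$ gives $\|\nabla\Pi_\eta w\|_{L^2(Q)}^2\le\eta\|Lw\|_{L^1(Q)}$. By \eqref{eq:L1}, each $z_n-\delta$ is an $L^2(Q)$-limit of functions $w\in\W_0$ with $\|Lw\|_{L^1(Q)}\le C$, where $C$ does not depend on $n$. Hence $\|\nabla\Pi_\eta(z_n-\delta)\|_{L^2(Q)}^2\le C\eta$ and, for all $\gamma,\eta>0$,
\[
|\{|\nabla(z_n-\delta)|>\gamma\}|\le|\{|z_n-\delta|\ge\eta\}|+C\eta/\gamma^2 .
\]
So the gradients converge in measure. As they are bounded in $L^2(Q)$, the claim follows.
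\end{proof}

For $q=2$, the decisive quantity is the \emph{energy defect}
\begin{equation}\label{eq:defect}
\DD(t):=\int_0^t\bigl((h,\delta)-\|\nabla\delta\|^2\bigr)\dd s-\tfrac12\|\delta(t)\|^2,\qquad t\in[0,T].
\end{equation}
Its elliptic counterpart always vanishes, and this is the basis of the argument in \cite{CW2}. The next lemma is a localized form of that argument.

\begin{lemma}\label{lem:defect}
For every test sequence for $(u,h)$ and all $0\le a<b\le T$, it holds
\[
\limsup_{n\to\infty}\int_a^b\|\nabla(z_n-\delta)\|^2\dd t\le\DD(b)-\DD(a).
\]
In particular, $\DD$ is nondecreasing.
\end{lemma}

\begin{proof}
By \eqref{eq:conv}, the left-hand side equals $\limsup_n\int_a^b(\|\nabla z_n\|^2-\|\nabla\delta\|^2)\dd t$. Now use \eqref{eq:energy} for $z_n$ and $h_n$, together with the strong convergence of $z_n$ in $L^2(Q)$ and at the times $a$ and $b$.
\end{proof}

To estimate $\DD$, we fix a sequence $\eps_n\downarrow0$ and set
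\[
\delta_n:=\frac{S(u+\eps_nh)-S(u)}{\eps_n},\qquad
\mu_n:=\frac{\Lambda(u+\eps_nh)-\Lambda(u)}{\eps_n},\qquad F_n:=L^{-1}|\mu_n| .
\]
The pairs $(\delta_n,\mu_n)$ are dissipative for $h$. By Lemma~\ref{lem:diss}, $F_n$ is bounded in $L^2(0,T;V)$, and $\partial_tF_n=\Delta F_n+|\mu_n|$ is bounded in $L^1(0,T;H^{-d}(\Omega))$. The Aubin--Lions--Simon theorem \cite[Corollary~4]{Simon} shows that $\{F_n\}$ is relatively compact in $L^2(Q)$. After passing to a subsequence, we have $F_n\weakly F$ in $L^2(0,T;V)$ and $F_n(t)\to F(t)$ in $L^2(\Omega)$ for all $t$ in a set $\mathcal T\subset(0,T)$ of full measure.

\begin{lemma}[local bound for the defect]\label{lem:local}
Let $I=(a,b)$ with $a,b\in\mathcal T$, and let $f(t):=F(t)-e^{(t-a)\Delta}F(a)$. Then $\DD(b)-\DD(a)\le4\EE_I(f)$.
\end{lemma}

\begin{proof}
All integrals in this proof are taken over $I\times\Omega$ or over the indicated subset of it. The function $f_n(t):=F_n(t)-e^{(t-a)\Delta}F_n(a)$ satisfies $Lf_n=|\mu_n|$, $f_n(a)=0$, and $f_n\ge0$. By \eqref{eq:parts},
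\begin{equation}\label{eq:pairing}
\int|\mu_n|\,g\le2\EE_I(f_n,g)\qquad\text{for all }g\in\W(I)\text{ with }Lg\ge0 .
\end{equation}
Let $w\in\W(I)$ solve $Lw=h$, $w(a)=\delta(a)$. The maximum principle yields
\[
|\delta_m-w|\le g_m:=f_m+e^{(t-a)\Delta}|\delta_m(a)-\delta(a)| .
\]
Both $f_m$ and $g_m$ converge to $f$ weakly in $L^2(I;V)$, and their values at $b$ converge to $f(b)$ in $L^2(\Omega)$. In particular, $|\delta-w|\le f$.

We first express the defect in terms of $w$. By \eqref{eq:parts} and \eqref{eq:defect},
\begin{gather*}
\lim_{n\to\infty}\int\mu_nw=2\EE_I(\delta,w)-\|\delta(a)\|^2-\int hw-\int h\delta,\\
\int hw=\EE_I(w)-\tfrac12\|\delta(a)\|^2,\qquad
\int h\delta=\DD(b)-\DD(a)+\EE_I(\delta)-\tfrac12\|\delta(a)\|^2 .
\end{gather*}
Combining these identities gives
\begin{equation}\label{eq:Dmu}
\DD(b)-\DD(a)+\EE_I(\delta-w)=-\lim_{n\to\infty}\int\mu_nw .
\end{equation}
We split the last integral according to whether $\lambda:=\Lambda(u)$ vanishes.

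By \eqref{eq:sign}, we have $0\le\lambda\delta_n\le\eps_n|\mu_n\delta_n|$. With \eqref{eq:bounds}, this shows that $\delta=0$ a.e.\ on $\{\lambda\ne0\}$, and hence $|w|\le f$ there. Using \eqref{eq:pairing} with $g=f_m$ and letting $m\to\infty$, we get
\[
-\int_{\{\lambda\ne0\}}\mu_nw\le\int|\mu_n|f\le2\EE_I(f_n,f)\to2\EE_I(f).
\]
On $\{\lambda=0\}$, we have $\mu_n=\Lambda(u+\eps_nh)/\eps_n$. There, \eqref{eq:sign} with $\tilde y=S(u+\eps_mh)$ yields $\mu_n(\eps_m\delta_m-\eps_n\delta_n)\ge0$. By \eqref{eq:bounds} and \eqref{eq:pairing}, it follows that
\[
-\int_{\{\lambda=0\}}\mu_nw\le-\int_{\{\lambda=0\}}\mu_n\delta_m+\int|\mu_n|g_m
\le C\frac{\eps_n}{\eps_m}+2\EE_I(f_n,g_m).
\]
If first $n\to\infty$ and then $m\to\infty$, the right-hand side tends to $2\EE_I(f)$. Inserting both bounds into \eqref{eq:Dmu} completes the proof.
\end{proof}

The next step is the only one in the positive results that restricts the dimension.

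\begin{theorem}[dimensions one and two]\label{th:2d}
If $d\le2$, then $\DD'=0$ a.e.\ in $(0,T)$, and $S\colon L^2(Q)\to L^r(0,T;H_0^1(\Omega))$ is semismooth everywhere for all $1\le r<2$.
\end{theorem}

\begin{proof}
For $s>0$, set $p_s(a):=F(a+s)-e^{s\Delta}F(a)$ if $a<T-s$, and $p_s(a):=0$ otherwise. Translations are continuous in $L^2(\R;V)$, and $e^{s\Delta}$ is a strongly continuous contraction semigroup on $V$. Hence $p_s\to0$ in $L^2(0,T;V)$ as $s\downarrow0$. For $a,a+s\in\mathcal T$, we also have
\[
\|p_s(a)\|_{L^1(\Omega)}\le\liminf_{n\to\infty}\|\mu_n\|_{L^1((a,a+s)\times\Omega)} .
\]
Fatou's lemma and \eqref{eq:L1} thus give $\|p_s\|_{L^1(Q)}\le s\|h\|_{L^1(Q)}$.

For $d\le2$, every $v\in V$ satisfies $\|v\|^2\le C\|\nabla v\|\,\|v\|_{L^1(\Omega)}$. For $d=2$ this is Nash's inequality \cite{Nash}, and for $d=1$ it follows from $V\hookrightarrow L^\infty(\Omega)$. By Lemma~\ref{lem:local}, we obtain for a.e.\ $a\in(0,T-s)$ that
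\[
\frac{\DD(a+s)-\DD(a)}s\le C\|\nabla p_s(a)\|\,\frac{\|p_s(a)\|_{L^1(\Omega)}}s+\frac4s\int_0^s\|\nabla p_\sigma(a)\|^2\dd\sigma .
\]
As a function of $a$, the last term tends to zero in $L^1(0,T)$. The term before it is the product of a factor that tends to zero in $L^2(0,T)$ and a factor that is bounded in $L^1(0,T)$, so it tends to zero in measure. The left-hand side tends to $\DD'(a)\ge0$ a.e. Thus $\DD'=0$ a.e.

Divide $(0,T)$ into $m$ intervals of equal length, and let $\varphi_m$ be the step function formed by the difference quotients of $\DD$ on these intervals. Then $\varphi_m\to0$ a.e., and $\varphi_m^{1/2}$ is bounded in $L^2(0,T)$. For every test sequence, Lemma~\ref{lem:defect} and the Cauchy--Schwarz inequality yield
\[
\limsup_{n\to\infty}\int_0^T\|\nabla(z_n-\delta)\|\dd t\le\int_0^T\varphi_m^{1/2}\dd t\to0\qquad\text{as }m\to\infty .
\]
Since $\{z_n\}$ is bounded in $L^2(0,T;V)$, it converges to $\delta$ in $L^r(0,T;V)$ for all $r<2$.
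\end{proof}

\section{Counterexamples and proof of the main result}\label{sec:6}

Both negative cases of Theorem~\ref{th:main} follow from one construction. It works for all data satisfying Assumption~\ref{ass} and uses only constant perturbations of the load.

\begin{theorem}\label{th:counter}
Consider one of the two cases
\[
\textup{(a)}\quad d\ge1,\ Y=L^2(0,T;W_0^{1,1}(\Omega)),\qquad\qquad
\textup{(b)}\quad d\ge3,\ Y=L^1(0,T;H_0^1(\Omega)).
\]
Then there exist $u\in L^2(Q)$, $K>1$, and $\eps_n\downarrow0$ such that $\delta_\eps:=(S(u+\eps)-S(u))/\eps$ satisfies
\begin{equation}\label{eq:osc}
\liminf_{n\to\infty}\|\delta_{\eps_n}-\delta_{\eps_n/K}\|_Y>0 .
\end{equation}
If $\psi=0$ and $y_0=0$, then $u$ can be chosen in $C_c^\infty(Q)$.
\end{theorem}

\begin{proof}
\emph{Step 1: Localization.}
After a parabolic dilation and a translation in space, $Q$ contains the closure of $Z:=(1,4)\times B$, where $B$ is an open ball containing $[0,1]^d$. Take $\zeta\in C_c^\infty(Q)$ with $0\le\zeta\le1$ and $\zeta=1$ on $Z$, and set $\bar y:=(1-\zeta)S(0)+\zeta\psi$. Our load has the form $u:=L\bar y-\chi$ with $0\le\chi\in C_c^\infty(Z)$. Then $S(u)=\bar y$ and $\Lambda(u)=\chi$. If $\psi=0$ and $y_0=0$, then $u=-\chi$.

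By \eqref{eq:L1}, we have $|\delta_\eps|\le T$. For $\eps<c/T$, the upper obstacle is thus inactive in $Z$, and
\begin{equation}\label{eq:loc}
0\le\delta_\eps\le T\ \text{ and }\ L\delta_\eps\ge1-\chi/\eps\quad\text{in }Z,\qquad
L\delta_\eps=1-\chi/\eps\quad\text{in }Z\cap\{\delta_\eps>0\}.
\end{equation}
By (H2), $L\delta_\eps$ is bounded in $Z$, so $\delta_\eps$ is continuous there.

\emph{Step 2: Choice of constants.}
Let $\mathcal P_n$ be the family of half-open dyadic cubes of side $2^{-n}$ in $[0,1)^d$, and let $x_P$ be the lower corner of $P$. Let $\ell_i(x)$ be the distance from $x$ to the boundary of the cube in $\mathcal P_i$ that contains $x$, and define
\[
\Sigma_n(x):=\sum_{i=1}^n\frac{8^{-i}+4^{-n}}{\ell_i(x)^2}.
\]
Since $\int_{[0,1)^d}\ell_i^{-1/2}\dd x=C2^{i/2}$, we have
\[
\int_{[0,1)^d}\Sigma_n^{1/4}\dd x\le C\sum_{i=1}^n(2^{-i}+4^{i-n})^{1/4}\le C\qquad\forall n\in\N .
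\]
Let $B^1$ and $B^2$ be the closed balls of radius $1/16$ around $(\frac14,\frac12,\dots,\frac12)$ and $(\frac34,\frac12,\dots,\frac12)$. Let $\hat B^1$ and $\hat B^2$ be the concentric balls of radius $1/8$. By the last estimate, there is $\Gamma$ with $|\{\Sigma_n>\Gamma\}|\le|B^2|/4$ for all $n$.

Let $w$ solve $Lw=1/2$ in $Z$ with zero values on the parabolic boundary. Then $0\le w\le3/2<T$. We choose $\beta>0$, $K>1$, and $\kappa\in(0,\frac12]$ such that
\[
w\ge4\beta\text{ on }[2,3]\times[0,1]^d,\qquad
K\beta=1+(512d+4)T,\qquad 32dT\kappa(16+\Gamma)\le\beta .
\]

\emph{Step 3: The load.}
We assign a time $\tau_P\in[2,2+\kappa]$ to each dyadic cube. In case (a), we set $\tau_P:=2$. In case (b), we number the cubes in $\mathcal P_n$ from $0$ to $2^{dn}-1$ so that the children of cube $j$ receive the numbers $2^dj,\dots,2^d(j+1)-1$. For cube $j$ in $\mathcal P_n$, we then set $\tau_P:=2+\kappa j2^{-dn}$. In both cases, it holds
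\begin{equation}\label{eq:nested}
\tau_P\le\tau_{P'}\le\tau_P+\kappa8^{-n}\qquad\text{for all }P\in\mathcal P_n\text{ and all dyadic }P'\subset P .
\end{equation}
In case (b), this is where $d\ge3$ is used.

Choose $0\le\omega\in C_c^\infty((1,2)\times(0,1)^d)$ with
\[
\omega=K\text{ on }[\tfrac54,\tfrac74]\times\hat B^1,\qquad
\omega=1\text{ on }[\tfrac54,\tfrac74]\times\hat B^2,\qquad
\omega\le1\text{ on }\{x_1\ge\tfrac12\},
\]
and define
\[
\chi_P(t,x):=\frac{\beta}{\kappa4^{-n}}\,\omega\Bigl(\frac{t-\tau_P}{\kappa4^{-n}},\frac{x-x_P}{2^{-n}}\Bigr)\quad(P\in\mathcal P_n),\qquad
\chi_n:=\sum_{P\in\mathcal P_n}\chi_P,\qquad\chi:=\sum_{n=1}^\infty\eps_n\chi_n .
\]
Here, $\eps_n\in(0,c/T)$ decreases to zero so fast that $\chi\in C_c^\infty(Z)$ and $\sum_{m>n}\eps_m\chi_m\le\eps_n/2$ for all $n$.

Fix $n$, put $\rho:=2^{-n}$, and, for $P\in\mathcal P_n$, set $I_P:=\tau_P+\kappa\rho^2[\frac32,\frac74]$ and $B_P^i:=x_P+\rho B^i$. In the next two steps, we show that
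\begin{equation}\label{eq:pattern}
\begin{gathered}
\delta_{\eps_n/K}=0\text{ on }I_P\times(B_P^1\cup B_P^2),\qquad
\delta_{\eps_n}=0\text{ on }I_P\times B^1_P,\\
\delta_{\eps_n}\ge\beta\text{ on }I_P\times(B_P^2\cap\{\Sigma_n\le\Gamma\}).
\end{gathered}
\end{equation}

\emph{Step 4: The zeros in \eqref{eq:pattern}.}
Let $\eps$ and $(t_0,x_0)$ be as in the first line of \eqref{eq:pattern}. On the cylinder $(t_0-\kappa\rho^2/4,t_0]\times B_{\rho/16}(x_0)$, we have $\chi/\eps\ge K\beta/(\kappa\rho^2)$. The function
\[
b(t,x):=T\Bigl(\frac{256|x-x_0|^2}{\rho^2}+\frac{4(t_0-t)}{\kappa\rho^2}\Bigr)
\]
is nonnegative on this cylinder and at least $T$ on its parabolic boundary. By the choice of $K$, it satisfies $Lb\ge1-\chi/\eps$ there. Testing with $(\delta_\eps-b)^+$ and using \eqref{eq:loc} gives $\delta_\eps\le b$. Hence $\delta_\eps(t_0,x_0)=0$.

\emph{Step 5: The lower bound in \eqref{eq:pattern}.}
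Let $t_0\in I_P$ and $x_0\in B_P^2$ with $\Sigma_n(x_0)\le\Gamma$. Let $P_0\supset\dots\supset P_n=P$ be the dyadic cubes that contain $x_0$. For $s<t_0$ and $\ell>0$, define
\[
H[s,\ell](t,x):=\ell^{-2}\bigl(|x-x_0|^2+2d(t-2s+t_0)\bigr)\min\Bigl(1,\frac{(t-2s+t_0)^+}{t_0-s}\Bigr).
\]
This function satisfies $H\ge0$, $LH\ge0$, and $H(t_0,x_0)=4d(t_0-s)/\ell^2$. It is at least one on $\{t\ge s,\ |x-x_0|\ge\ell\}$. Set $H_0:=H[\tau_P,\rho/8]$ and $H_i:=H[\tau_{P_{i-1}},\ell_i(x_0)]$ for $1\le i\le n$. By \eqref{eq:nested}, we have $t_0-\tau_{P_{i-1}}\le8\kappa(8^{-i}+4^{-n})$, and thus
\[
T\sum_{i=0}^nH_i(t_0,x_0)\le32dT\kappa(16+\Gamma)\le\beta .
\]
We use the barrier
\[
b:=w-T\sum_{i=0}^nH_i-\frac{\beta(t-\tau_P)^+}{\kappa\rho^2}.
\]
Consider a point of $Z$ with $t\le t_0$ and $b>0$. All $H_i$ are smaller than one at this point. We evaluate $\chi_{P'}$ there for $P'\in\mathcal P_m$, $1\le m\le n$.
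\begin{itemize}
\item Suppose that $x_0\notin P'$. Then $P'\subset P_{i-1}\setminus P_i$ for some $1\le i\le m$. By \eqref{eq:nested}, $H_i\ge1$ on the support of $\chi_{P'}$. Hence $\chi_{P'}=0$ at our point.
\item Suppose that $P'=P_m$ with $m<n$. Then $t_0\le\tau_{P_m}+\kappa(8^{-m}+2\cdot4^{-n})\le\tau_{P_m}+\kappa4^{-m}$, so again $\chi_{P'}=0$.
\item Suppose that $P'=P$. Then $H_0<1$ and the bound $\omega\le1$ on $\{x_1\ge\frac12\}$ imply $\chi_P\le\beta1_{\{t>\tau_P\}}/(\kappa\rho^2)$.
\end{itemize}
The generations $m>n$ contribute at most $1/2$ to $\chi/\eps_n$. Almost everywhere on $\{b>0,\ t\le t_0\}$, it follows that
\[
Lb\le\frac12-\frac{\beta1_{\{t>\tau_P\}}}{\kappa\rho^2}\le1-\frac{\chi}{\eps_n}\le L\delta_{\eps_n}.
\]
Since $b\le w$ and $\delta_{\eps_n}\ge0$, the function $(b-\delta_{\eps_n})^+$ vanishes on the parabolic boundary of $Z$ and outside $\{b>0\}$. Testing with it gives $\delta_{\eps_n}(t_0,x_0)\ge b(t_0,x_0)\ge4\beta-\beta-2\beta=\beta$.

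\emph{Step 6: Conclusion.}
Call $P\in\mathcal P_n$ \emph{good} if $\Sigma_n\le\Gamma$ on at least half of $B_P^2$. By the choice of $\Gamma$, at least half of the $\rho^{-d}$ cubes are good. Let $N(t)$ be the number of good cubes with $t\in I_P$, and set $f_n:=\delta_{\eps_n}-\delta_{\eps_n/K}$. For each of these cubes, \eqref{eq:pattern} shows that $f_n(t)$ vanishes on $B_P^1$ and is at least $\beta$ on half of $B_P^2$. Poincar\'e's inequality on $P$ gives
\[
\|\nabla f_n(t)\|_{L^q(\Omega)}^q\ge c_1\rho^{d-q}N(t),\qquad q=1,2,
\]
with $c_1>0$ independent of $n$.

In case (a), we have $N\ge\rho^{-d}/2$ on an interval of length $\kappa\rho^2/4$. Hence $\int_0^T\|\nabla f_n\|_{L^1(\Omega)}^2\dd t\ge c_1^2\kappa/16$.

In case (b), the times $\tau_P$ have spacing $\kappa\rho^d$, so $\rho^{d-2}N\le2$. Moreover, $\int_0^T\rho^{d-2}N\dd t\ge\kappa/8$. Hence
\[
\int_0^T\|\nabla f_n\|\dd t\ge c_1^{1/2}\int_0^T(\rho^{d-2}N)^{1/2}\dd t\ge\Bigl(\frac{c_1}2\Bigr)^{1/2}\frac\kappa8 .
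\]
This proves \eqref{eq:osc} in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Proposition~\ref{prop:sub} and Theorem~\ref{th:2d}, (iv) implies (i) and (iii). Clearly, (i) implies (ii). Suppose now that (iv) fails. Then the target space embeds continuously into one of the spaces $Y$ in Theorem~\ref{th:counter}, and \eqref{eq:osc} contradicts (iii).

It remains to exclude (ii). Assume that $S\colon L^2(Q)\to Y$ has some Newton derivative. Select an element of it at $u+\eps$ and let $\gamma_\eps\in Y$ be its value at the constant function $1$. Given $\eta>0$, Newton differentiability at $u$ yields $\|\gamma_\eps-\delta_\eps\|_Y\le\eta$ for all $\eps$ in some interval $(0,\bar\eps)$. For $\sigma$ in this interval, Newton differentiability at $u+\sigma$ yields
\[
\sigma(\delta_\eps-\delta_\sigma)=S(u+\eps)-S(u+\sigma)-(\eps-\sigma)\delta_\eps
=(\eps-\sigma)(\gamma_\eps-\delta_\eps)+o(|\eps-\sigma|)
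\]
as $\eps\to\sigma$. So the curve $\eps\mapsto\delta_\eps\in Y$ has pointwise Lipschitz constant at most $\eta/\sigma$ at every $\sigma\in(0,\bar\eps)$. The mean value inequality for Dini derivatives gives $\|\delta_\eps-\delta_{\eps/K}\|_Y\le\eta\log K$ for $\eps<\bar\eps$. As $\eta$ was arbitrary, this contradicts \eqref{eq:osc}.
\end{proof}

\section{Energy space Newton differentiability for generic loads}\label{sec:7}

We now identify the loads at which the elliptic result of \cite{CW2} carries over without any loss of integrability.

\begin{assumption}[standing assumptions for section~\ref{sec:7}]
Assumption~\ref{ass} holds, and $\Omega$ is a Lipschitz domain.
\end{assumption}

We call a load $u$ \emph{regular} if there is a finite union $E\subset Q$ of disjoint closed Euclidean balls of $\R^{1+d}$ with two properties. First, $\{\Lambda(u)\ne0\}=E$ up to a null set. Second, on every compact subset of $((0,T]\times\Omega)\setminus E$, the distance from $S(u)$ to both obstacles is bounded below by a positive constant. For such a load, $DS(u)=\{G_E\}$.

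\begin{lemma}\label{lem:dense}
The regular loads are dense in $L^2(Q)$.
\end{lemma}

\begin{proof}
Let $u\in L^2(Q)$, $y:=S(u)$, $\lambda:=\Lambda(u)$, $w_+:=y-\psi$, and $w_-:=y-\phi$. If $\phi\equiv\infty$, all terms with the index ``$-$'' are omitted. Given $\eta>0$, choose disjoint compact sets $K_\pm\subset\{\pm\lambda>0\}$ with $\|\lambda^\pm\|_{L^2(Q\setminus K_\pm)}\le\eta$.

We first enlarge the contact sets so that they have interior points. Divide $\R^{1+d}$ into boxes of height $\rho^2$ and side $\rho$. Let $O_\pm$ be the union of the boxes of which $K_\pm$ fills at least half. For small $\rho$, the sets $O_\pm$ are disjoint and lie in a fixed compact subset of $Q$. The measure of the symmetric difference of $O_\pm$ and $K_\pm$ tends to zero as $\rho\to0$. Since $w_\pm$ vanishes on half of each box $R\subset O_\pm$, we have
\[
\rho^{-2}\|w_\pm\|_{L^2(R)}+\rho^{-1}\|\nabla w_\pm\|_{L^2(R)}\le C\bigl\||\partial_tw_\pm|+|\nabla^2w_\pm|\bigr\|_{L^2(R)} .
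\]
This follows by scaling and the usual compactness argument, because an affine function that vanishes on half of a box is zero.

Fix a smooth cutoff function with values in $[0,1]$ that is compactly supported in the unit box and equals one on a sub-box of measure $1-\theta$. Let $\zeta_\pm$ be the sum of its rescaled copies on the boxes of $O_\pm$. Then $y':=y-\zeta_+w_+-\zeta_-w_-$ is feasible. By (H2),
\[
\|L(y'-y)\|_{L^2(Q)}\le C_\theta\sum_\pm\bigl\||\partial_tw_\pm|+|\nabla^2w_\pm|\bigr\|_{L^2(O_\pm\setminus K_\pm)}\to0\qquad\text{as }\rho\to0 .
\]
We choose first $\theta$ and then $\rho$ small and apply Vitali's covering theorem. In this way, we obtain $\|L(y'-y)\|_{L^2(Q)}\le\eta$ and finite unions $E_\pm\subset\{\zeta_\pm=1\}$ of disjoint closed balls with $\|\lambda^\pm\|_{L^2(Q\setminus E_\pm)}\le2\eta$.

Next, we remove all contact outside $E:=E_+\cup E_-$. Choose smooth functions $\xi_j$ with values in $[0,1]$ and compact support in $((0,T]\times\Omega)\setminus E$ whose positivity sets cover this set. For sufficiently small $a_j>0$ with $\sum_ja_j\le1$, the function
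\[
\tilde y:=y'+\sum_ja_j\xi_j(\psi+c/2-y')
\]
is feasible and satisfies $\|L(\tilde y-y')\|_{L^2(Q)}\le\eta$. Its distance from both obstacles is at least $\frac c2\sum_ja_j\xi_j$. It equals $\psi$ on $E_+$ and $\phi$ on $E_-$. Set $\tilde\lambda:=1_{E_+}(\lambda^++\eta)-1_{E_-}(\lambda^-+\eta)$. Then $\tilde u:=L\tilde y-\tilde\lambda$ is a regular load with $\|\tilde u-u\|_{L^2(Q)}\le C\eta$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $u$ be regular with set $E$. Let $u_n\to u$ in $L^2(Q)$ and $G_{E_n}\in DS(u_n)$. Then, for every $h\in L^2(Q)$,
\[
\EE(G_{E_n}h-G_Eh)\to0\qquad\text{and}\qquad\EE(G_Eh)=\int_Qh\,G_Eh .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:GE}, density, and scaling, we may assume $|h|\le1$. Let $k_n\to\infty$ be arbitrary and set $z_n:=G_{E_n,k_n}h$ and $\mu_n:=-k_n1_{E_n}z_n$. Then $|z_n|\le\min(t,v)$, where $v:=(-\Delta)^{-1}1$. As $\Omega$ is Lipschitz, $v$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$. The main task is to prove that
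\begin{equation}\label{eq:cross}
\int_Q|\mu_n||z_m|\to0\qquad\text{as }n,m\to\infty .
\end{equation}

By \eqref{eq:L1}, we have $\Lambda(u_n)\to\Lambda(u)$ in $L^1(Q)$, and so $|E\setminus E_n|\to0$. Since $\|z_n\|_{L^1(E_n)}\le|Q|/k_n$, it follows that $z_n\to0$ in $L^1(E)$. We now upgrade this to a uniform statement. Call the earliest and the latest point of each ball of $E$ its \emph{poles}. For $p=(t_p,x_p)$, write $Q_\rho(p):=(t_p-\rho^2,t_p+\rho^2)\times B_\rho(x_p)$. Let $p\in E$ be a point that is not a pole, and define
\[
M(\rho):=\limsup_{n\to\infty}\|z_n\|_{L^\infty(Q_\rho(p))}.
\]
For small $\rho$, the set $E$ fills at least a quarter of $J\times B_\rho(x_p)$, where $J:=(t_p-3\rho^2,t_p-2\rho^2)$. Extend $z_n$ by zero outside $\Omega$, and let $\Phi$ be the heat kernel on $\R^d$. From $L|z_n|\le1$, we get
\[
|z_n|(t,x)\le\frac1{\rho^2}\int_J\int_{\R^d}\Phi(t-s,x-x')|z_n|(s,x')\dd x'\dd s+4\rho^2\qquad\text{for a.e.\ }(t,x)\in Q_\rho(p).
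\]
The kernel in this formula is a probability density that is bounded by $C\rho^{-d-2}$. It gives mass at least $c_2=c_2(d)>0$ to $E\cap(J\times B_\rho(x_p))$. For $R\ge2$, it gives mass at most $CR^{-2}$ to the complement of $Q_{R\rho}(p)$. Therefore,
\[
M(\rho)\le(1-c_2)M(R\rho)+C(R^{-2}+\rho^2).
\]
Letting first $\rho\to0$ and then $R\to\infty$ shows that $M(\rho)\to0$ as $\rho\to0$.

If $p$ is a pole, we test $|\mu_n|\le1-L|z_n|$ with a cutoff function and obtain $\|\mu_n\|_{L^1(Q_\rho(p))}\le C\rho^d$. Given $\eta>0$, the compactness of $E$ thus provides open sets $O_1$ and $O_2$ that cover $E$ and satisfy $\|\mu_n\|_{L^1(O_1)}\le\eta$ and $\|z_n\|_{L^\infty(O_2)}\le\eta$ for all large $n$. The set
\[
Z:=\{(t,x)\in\overline Q\mid\min(t,v(x))\ge\eta\}\setminus(O_1\cup O_2)
\]
is a compact subset of $((0,T]\times\Omega)\setminus E$. On $Z$, the function $S(u)$ has distance at least some $\gamma>0$ from the obstacles. Hence $g_n:=L^{-1}|u_n-u|\ge|S(u_n)-S(u)|\ge\gamma$ on $Z\cap E_n$. By \eqref{eq:parts} and \eqref{eq:bounds},
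\[
\gamma\int_Z|\mu_n|\le\int_Q|\mu_n|g_n\le2\EE(L^{-1}|\mu_n|,g_n)\to0 .
\]
Outside $Z\cup O_1$, we have $|z_m|\le\eta$ for large $m$. So the upper limit in \eqref{eq:cross} is at most $(T+|Q|)\eta$, and \eqref{eq:cross} follows.

From \eqref{eq:cross}, we obtain
\[
\EE(z_n-z_m)=\int_Q(\mu_n-\mu_m)(z_n-z_m)\to0,\qquad\EE(z_n)-\int_Qhz_n=\int_Q\mu_nz_n\to0 .
\]
The same holds after interlacing $(u_n,E_n)$ with the constant sequence $(u,E)$. Thus $\EE(z_n-G_Eh)\to0$, and $G_Eh$ satisfies the energy identity. Finally, by weak lower semicontinuity, we can choose $k_n\ge n$ such that $\EE(G_{E_n}h-G_Eh)\le\EE(z_n-G_Eh)+1/n$. This proves the first assertion.
\end{proof}

\begin{theorem}[energy space]\label{th:generic}
For $u\in L^2(Q)$, the following are equivalent:
\begin{enumerate}
\item The map $S\colon L^2(Q)\to L^2(0,T;H_0^1(\Omega))$ is semismooth at $u$.
\item For every $h\in L^2(Q)$, the derivative $\delta=S'(u;h)$ satisfies
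\[
\tfrac12\|\delta(T)\|^2+\int_Q|\nabla\delta|^2=\int_Qh\delta .
\]
\end{enumerate}
The set of these loads contains a dense $G_\delta$-subset of $L^2(Q)$ that includes all regular loads.
\end{theorem}

\begin{proof}
Statement (ii) says that $\DD(T)=0$ for all $h$, so it implies (i) by Lemma~\ref{lem:defect}. For the converse, fix $h$ and $\eps_n\downarrow0$. By Lemma~\ref{lem:dense}, there are $h_n\to h$ such that all loads $u+\eps_nh_n$ are regular. By Lemma~\ref{lem:stable}, the operators $G_n\in DS(u+\eps_nh_n)$ satisfy
\begin{equation}\label{eq:En}
\EE(G_nh_n)=\int_Qh_n\,G_nh_n .
\end{equation}
If (i) holds, then $G_nh_n\to\delta$ strongly in $L^2(0,T;V)$. Here we use that $S$ is Lipschitz continuous into this space by \eqref{eq:bounds}. Together with \eqref{eq:conv}, this allows us to pass to the limit in \eqref{eq:En}, which gives (ii).

For the last claim, let $\{e_i\}$ be a dense sequence in $L^2(Q)$. Let $\mathcal O_{ij}$ be the union of all open sets $\mathcal O\subset L^2(Q)$ for which $\{Ge_i\mid G\in DS(v),\ v\in\mathcal O\}$ has diameter at most $1/j$ in $L^2(0,T;V)$. By Lemma~\ref{lem:stable}, the $G_\delta$-set $\bigcap_{i,j}\mathcal O_{ij}$ contains all regular loads, so it is dense. If $u$ belongs to this set, then the operators $G_n$ constructed above make $\{G_ne_i\}_n$ a Cauchy sequence in $L^2(0,T;V)$ for each $i$. By \eqref{eq:GE}, $\{G_nh_n\}$ is a Cauchy sequence as well. We can again pass to the limit in \eqref{eq:En} and obtain (ii).
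\end{proof}

\begin{remark}
Strict complementarity does not imply (ii). Let $e>0$ be the first Dirichlet eigenfunction, with eigenvalue $\nu$. Take $T>1$, $\psi=0$, $\phi\equiv\infty$, $y_0=e$, and $u=(\nu(1-t)^+-1)e$. Then $S(u)=(1-t)^+e$ and $\Lambda(u)=1_{\{t>1\}}e$. In the direction $h=e$, the problem reduces to a scalar differential inclusion, and $\delta(t)=1_{\{t\le1\}}\nu^{-1}(1-\exp(-\nu t))e$. Hence $\DD(T)=\frac12\|\delta(1)\|^2>0$.
\end{remark}

\section{An application example}\label{sec:8}

Let Assumption~\ref{ass} hold, let $f\in L^2(Q)$, and let $A$ be a bounded linear operator on $L^2(Q)$ with $\int_Qz\,Az\ge0$ for all $z$. We consider \eqref{eq:P} with a state-dependent load, that is,
\begin{equation}\label{eq:coupled}
y=S(f-Ay).
\end{equation}
The operator $A$ need not be small or causal. For example, $A=\alpha(L^{-1})^*L^{-1}$ with $\alpha>0$ couples the obstacle problem to a forward and a backward heat equation, so that \eqref{eq:coupled} cannot be solved by marching in time. The semismooth Newton method for \eqref{eq:coupled} reads
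\begin{equation}\label{eq:newton}
(\mathrm{Id}+G_iA)(y^{i+1}-y^i)=S(f-Ay^i)-y^i,\qquad G_i\in DS(f-Ay^i).
\end{equation}

\begin{theorem}[local superlinear convergence]
Equation \eqref{eq:coupled} has a unique solution $\bar y$, and the iteration \eqref{eq:newton} is well defined. If $y^0$ is sufficiently close to $\bar y$ in $L^2(Q)$, then the iterates reach $\bar y$ after finitely many steps or converge to it $q$-superlinearly in $L^2(Q)$.
\end{theorem}

\begin{proof}
Let $\nu>0$ be the first Dirichlet eigenvalue of $\Omega$. By \eqref{eq:energy}, $S$ is monotone and continuous on $L^2(Q)$, and its set-valued inverse is strongly monotone with constant $\nu$. Hence $S^{-1}+A$ is maximal monotone and strongly monotone, which gives unique solvability.

Let $G=G_E$, $\sigma\in[0,1]$, and $g=z+\sigma GAz$. Applying \eqref{eq:energy} to $w:=\sigma GAz=g-z$ yields
\[
\nu\|w\|_{L^2(Q)}^2\le\sigma\int_Qw\,A(g-w)\le\|A\|\,\|g\|_{L^2(Q)}\|w\|_{L^2(Q)},
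\]
where $\|A\|$ is the operator norm. Thus $\|z\|_{L^2(Q)}\le(1+\|A\|/\nu)\|g\|_{L^2(Q)}$. By the method of continuity, $\mathrm{Id}+GA$ is invertible, with a bound that does not depend on $E$. With $\bar u:=f-A\bar y$ and $h_i:=-A(y^i-\bar y)$, the iteration satisfies
\[
(\mathrm{Id}+G_iA)(y^{i+1}-\bar y)=S(\bar u+h_i)-S(\bar u)-G_ih_i .
\]
By Theorem~\ref{th:lebesgue}, the $L^2(Q)$-norm of the right-hand side is $o(\|y^i-\bar y\|_{L^2(Q)})$. This proves the claim.
\end{proof}

\end{document}
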